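\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Proj}{\mathcal{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Linear Convergence for the Sampling Kaczmarz Motzkin Method with Heavy Ball Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textit{Momentum Sampling Kaczmarz Motzkin} (MSKM) method of Morshed and Noor-E-Alam solves \textit{Linear Feasibility} (LF) problems by adding a heavy ball term to greedy random projections. Their main theorem states that the expected squared distance to the feasible region decays linearly. We give a shorter proof. It follows an extrapolated point, placed so that the momentum step becomes a convex combination. Expanding one square then shows that a two-term potential contracts. No second-order recurrence or case distinction is needed, and the only result quoted is Hoffman's error bound. The proof applies whenever the projection parameter $\delta$ and the momentum parameter $\gamma\ge0$ satisfy $0<\delta<2(1-\gamma)$. This range contains the original one and does not depend on the data.
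\end{abstract}

\noindent\textbf{Keywords} Kaczmarz Method $\cdot$ Motzkin Method $\cdot$ Linear Feasibility $\cdot$ Heavy Ball Momentum $\cdot$ Linear Convergence

\section{Introduction}

The problem studied here is to find a point $x\in\R^n$ satisfying
\begin{equation}\label{eq:lf}
Ax\le b,\qquad A\in\R^{m\times n},\ b\in\R^m .
\end{equation}
Projection methods for such systems correct one constraint at a time. They go back to Kaczmarz \cite{kaczmarz} for equations, and to Agmon \cite{agmon} and Motzkin and Schoenberg \cite{motzkin} for inequalities. Strohmer and Vershynin \cite{sv} proved a linear rate for randomly chosen equations, and Leventhal and Lewis \cite{ll} did so for inequalities. De Loera, Haddock and Needell \cite{dhn} then merged random and greedy selection in the \textit{Sampling Kaczmarz Motzkin} (SKM) method.

Morshed and Noor-E-Alam \cite{mn} added Polyak's momentum \cite{polyak} to SKM, and later extended the construction to sketching methods \cite{mn2}. The main result of \cite{mn}, Theorem 4.6, is a global linear rate in mean square. Its proof estimates the distance to the feasible region and the step length separately. The two estimates are combined in a second-order recurrence, which is solved in two cases with a lemma from \cite{gfj}. This note proves the theorem, under a weaker hypothesis, without those steps.

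\paragraph{Outline} Section \ref{sec:contr} reviews the closest work and lists the contributions. Section \ref{sec:tools} sets up the tools, Section \ref{sec:mskm} states the theorem and its consequences, and Section \ref{sec:concl} concludes. Appendices 1 and 2 contain the whole proof of the theorem. Appendix 3 is a supplement on the constants that occur inside the original proof.

\paragraph{Notation} The rows of $A$ are $a_1^T,\dots,a_m^T$, and $P=\{x: Ax\le b\}$. We write $\Proj(x)$ for the point of $P$ nearest to $x$ in the Euclidean norm, and $d(x,P)=\|x-\Proj(x)\|$. Positive parts, denoted by $(\cdot)^+$, are taken entrywise.

\section{Kaczmarz--Motzkin Type Methods \& Contributions}\label{sec:contr}

\paragraph{Sampling Kaczmarz--Motzkin} An SKM step draws $\beta$ of the $m$ constraints and moves toward the most violated one among them. The choices $\beta=1$ and $\beta=m$ give the randomized Kaczmarz method and Motzkin's relaxation method. Everything below holds for every $\beta$.

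\paragraph{Heavy Ball Momentum} Global linear rates were proved by Ghadimi, Feyzmahdavian and Johansson \cite{gfj} for smooth strongly convex functions, and by Loizou and Richt\'arik \cite{lr} for stochastic methods on linear equations. Sun et al.\ \cite{sun} treat the deterministic method on smooth convex functions with quadratic growth, in a parameter range analogous to ours. Zhang, Shi and Gu \cite{zsg} treat stochastic adaptive steps under smoothness and strong convexity, through a second-order recurrence. These results do not cover MSKM, whose objective is in general neither differentiable nor strongly convex.

\paragraph{Auxiliary Sequences} Our proof combines two known devices. The first is the point $x_k+\frac{\gamma}{1-\gamma}(x_k-x_{k-1})$, whose update has no momentum term. Together with a potential of the form ``squared distance plus previous function value'', it gives the sublinear rates in \cite{gfj,lr} and \cite[Theorem 4.9]{mn}. It also underlies the moving-average viewpoint of Sebbouh, Gower and Defazio \cite{sgd}. The second device is an update of the form $z_{k+1}=\rho z_k+(1-\rho)x_k-\eta g_k$, estimated by convexity. This is standard in Nesterov's acceleration \cite{nesterov} and in its Kaczmarz versions \cite{lw,min}.

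\subsection{Summary of Contributions}

\paragraph{A shorter proof} We observe that extrapolating slightly further than $\gamma/(1-\gamma)$ turns the first device into the second, with no change to the algorithm. The short argument for the sublinear rate then gives the linear rate. Table \ref{tab:1} compares the two proofs.

\paragraph{A larger parameter range} The hypothesis of \cite[Theorem 4.6]{mn} forces $\gamma<2\mu_1/\mu_2$, where $\mu_2/\mu_1$ is a condition number defined by \eqref{eq:mu}. Ours allows every $\gamma<1-\delta/2$.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs of the linear rate}\label{tab:1}
\medskip
\begin{tabular}{lll}
\toprule
 & Theorem 4.6 of \cite{mn} & Theorem \ref{th:main} below\\
\midrule
Squares expanded & two & one\\
Recursion for $\E\|x_k-x_{k-1}\|^2$ & used & not used\\
Lemma on second-order recurrences & used, in two cases & not used\\
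Monotonicity of $\E[d(x_k,P)^2]$ & used (see Remark \ref{rem:gap}) & not used\\
Parameters covered & within $\delta+(1+\mu_2/\mu_1)\gamma<2$ & all of $\delta+2\gamma<2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Technical Tools}\label{sec:tools}

\paragraph{Expectation} Fix $1\le\beta\le m$, and let $\tau$ be a uniformly random subset of $\{1,\dots,m\}$ of size $\beta$. For $x\in\R^n$, let $i^*$ maximize $(a_i^Tx-b_i)^+$ over $i\in\tau$, with ties broken by any fixed rule. Put
\[
r_\tau(x)=(a_{i^*}^Tx-b_{i^*})^+,\qquad g_\tau(x)=r_\tau(x)\,a_{i^*},\qquad f(x)=\tfrac12\,\E_\tau\big[r_\tau(x)^2\big].
\]

\paragraph{Assumptions} As in \cite{mn}, $P$ is nonempty and $\|a_i\|=1$ for all $i$. With $L$ the Hoffman constant of Lemma \ref{lem:hoffman}, set
\begin{equation}\label{eq:mu}
\mu_1=\frac1{mL^2},\qquad \mu_2=\min\Big\{1,\ \frac\beta m\lambda_{\max}(A^TA)\Big\}.
\end{equation}
The function $f$ and these constants are the same as in \cite{mn}. The few properties of them that we need, including $\mu_1\le\mu_2$, are proved in Appendix 1.

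\section{Momentum Sampling Kaczmarz Motzkin (MSKM) Method}\label{sec:mskm}

Let $\tau_1,\tau_2,\dots$ be independent copies of $\tau$. Starting from $x_1=x_0\in\R^n$, the method computes
\begin{equation}\label{eq:mskm}
x_{k+1}=x_k-\delta g_k+\gamma(x_k-x_{k-1}),\qquad g_k=g_{\tau_k}(x_k),\qquad k\ge1 .
\end{equation}

\subsection{Geometric Interpretation}

For $\lambda\ge0$, look ahead along the last step to the point
\[
z_k=x_k+\lambda(x_k-x_{k-1}).
\]
Since $z_{k+1}=x_k+(1+\lambda)(x_{k+1}-x_k)$, the update \eqref{eq:mskm} reads
\begin{equation}\label{eq:z}
z_{k+1}=u_k-\eta g_k,\qquad u_k=x_k+(1+\lambda)\gamma\,(x_k-x_{k-1}),\qquad \eta=(1+\lambda)\delta .
\end{equation}
The classical choice $\lambda=\gamma/(1-\gamma)$ gives $u_k=z_k$. For larger $\lambda$, the point $u_k$ lies between $x_k$ and $z_k$. To be precise, given $\rho\in(\gamma,1]$, take
\begin{equation}\label{eq:par}
\lambda=\frac{\gamma}{\rho-\gamma},\qquad\text{so that}\qquad \eta=\frac{\rho\delta}{\rho-\gamma}.
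\end{equation}
Then
\begin{equation}\label{eq:convex}
(1+\lambda)\gamma=\rho\lambda\qquad\text{and hence}\qquad u_k=\rho z_k+(1-\rho)x_k .
\end{equation}
By convexity, passing from $z_k$ to $u_k$ multiplies the squared distance to $P$ by at most $\rho$, up to an error $(1-\rho)\,d(x_k,P)^2$. When $\rho$ is close to $1$, the gain from the step $-\eta g_k$ covers this error.

\subsection{Convergence Results for the MSKM Algorithm}

Theorem 4.6 of \cite{mn} assumes $(\delta,\gamma,t)\in R_1\cap S_1$. Written out, this means $0<\delta<2$, $t\ge0$ and
\begin{equation}\label{eq:RS}
0\le\gamma<\frac t{1+t},\qquad
\frac{\gamma\mu_2}{\mu_1}<\frac2{1+t}-\delta+\gamma\le\frac{1+\gamma}{\delta\mu_1(1+t)} .
\end{equation}
It asserts that the iterates converge and that parts 1 and 2 below hold for some $\alpha\ge0$ and $0<\rho<1$.\footnote{The factor $1/k$ in $\tilde x_k$ is missing from the statement in \cite{mn}, but is used in its proof.} Because $\mu_1\le\mu_2$, condition \eqref{eq:RS} implies $\delta<\frac2{1+t}<2(1-\gamma)$. The following theorem therefore contains it.

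\begin{theorem}\label{th:main}
Let $0\le\gamma<1$ and $0<\delta<2(1-\gamma)$. With $\lambda$ and $\eta$ given by \eqref{eq:par}, there exists $\rho$ such that
\begin{equation}\label{eq:adm}
\sqrt\gamma<\rho<1\qquad\text{and}\qquad 1-\rho\le\mu_1\eta\,\big[2-\eta-\lambda(1-\rho)\big].
\end{equation}
For any such $\rho$, define $\alpha\ge0$ by
\begin{equation}\label{eq:alpha}
1+\alpha=\frac{\rho^2-\rho\gamma}{\rho^2-\gamma}\,(1+\mu_2\eta\lambda).
\end{equation}
Then the iterates \eqref{eq:mskm} converge, almost surely and in mean square, to a random point of $P$, and the following bounds hold.
\begin{enumerate}
\item For $k\ge0$,
\[
\E[d(x_{k+1},P)^2]\le(1+\alpha)\rho^k\,d(x_0,P)^2,\qquad
\E[f(x_{k+1})]\le\frac{\mu_2(1+\alpha)}2\,\rho^k\,d(x_0,P)^2 .
\]
\item For $k\ge1$ and $\tilde x_k=\frac1k\sum_{l=1}^kx_l$,
\[
\E[d(\tilde x_k,P)^2]\le\frac{1+\alpha}{k(1-\rho)}\,d(x_0,P)^2,\qquad
\E[f(\tilde x_k)]\le\frac{\mu_2(1+\alpha)}{2k(1-\rho)}\,d(x_0,P)^2 .
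\]
\end{enumerate}
\end{theorem}

The proof is in Appendix 2. We record two special choices of $\rho$. The first recovers the SKM rate of \cite{dhn} with no loss.

\begin{corollary}\label{cor:skm}
If $\gamma=0$ and $0<\delta<2$, then $\E[d(x_{k+1},P)^2]\le h^k\,d(x_0,P)^2$, where $h=1-\mu_1\delta(2-\delta)$.
\end{corollary}

\begin{proof}
Here $\lambda=\alpha=0$ and $\eta=\delta$, so \eqref{eq:adm} holds for all $\rho\in(h,1)$. Let $\rho\downarrow h$.
\end{proof}

\begin{corollary}\label{cor:rate}
Put $\omega=\delta/(1-\gamma)$ and $\mu=\min\{\mu_1,\frac16\}$. In Theorem \ref{th:main} one may take $\rho=1-\mu\delta(2-\omega)$.
\end{corollary}

\begin{proof}
Let $\varepsilon=\mu\omega(2-\omega)\in(0,\frac16]$. Then $1-\rho=(1-\gamma)\varepsilon$, so $1>\rho>\frac{1+\gamma}2\ge\sqrt\gamma$. By \eqref{eq:par}, $\xi:=\lambda(1-\rho)=\gamma\varepsilon/(1-\varepsilon)$ and $\eta=\omega(1+\xi)$. Since $\mu\omega(1+\omega)=3\mu\omega-\varepsilon\le1-\varepsilon$, we have $(1+\omega)\xi\le\gamma(2-\omega)$. Thus $2-\eta-\xi\ge(1-\gamma)(2-\omega)$. Together with $\mu_1\eta\ge\mu\omega$, this gives \eqref{eq:adm}.
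\end{proof}

\begin{remark}
A companion result, \cite[Theorem 4.3]{mn}, bounds the first moment $\E[d(x_k,P)]$ on the set $Q_1$ given by $0<\delta<2$ and
\[
0\le\gamma<\frac{1-\sqrt h}{1-\sqrt h+\delta\sqrt{\mu_2}} .
\]
As $\mu_1\le1$, we have $\sqrt h\ge|1-\delta|$, and so $1-\sqrt h=\mu_1\delta(2-\delta)/(1+\sqrt h)\le(2-\delta)\sqrt{\mu_2}$. Hence $\gamma<1-\delta/2$ on $Q_1$. Theorem \ref{th:main} therefore gives linear convergence in mean square there too, with the constants \eqref{eq:adm} and \eqref{eq:alpha}.
\end{remark}

\section{Conclusion}\label{sec:concl}

The linear rate of MSKM follows from the identity \eqref{eq:convex}, convexity and Hoffman's bound. It holds on the whole range $0<\delta<2(1-\gamma)$, for which \cite[Theorem 4.9]{mn} gives a rate of order $1/k$. We do not claim that this range or the constants are optimal.

\section*{Appendix 1}

The first lemma is the only quoted result. It defines the constant $L$ in \eqref{eq:mu}.

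\begin{lemma}[Hoffman \cite{hoffman}]\label{lem:hoffman}
If $P\neq\emptyset$, there is $L>0$ such that $d(x,P)\le L\,\|(Ax-b)^+\|$ for all $x\in\R^n$.
\end{lemma}

The facts in the next lemma are known (see \cite{dhn,min}). We include their proofs.

\begin{lemma}\label{lem:f}
Let $x,y\in\R^n$ and $p\in P$.
\begin{enumerate}
\item[(a)] $\E_\tau\|g_\tau(x)\|^2=2f(x)$, \ $\E_\tau\langle g_\tau(x),p-x\rangle\le-2f(x)$, \ and \ $\E_\tau\langle g_\tau(x),y-x\rangle\le f(y)-f(x)$.
\item[(b)] $\mu_1\,d(x,P)^2\le2f(x)\le\mu_2\,d(x,P)^2$. In particular, taking $x\notin P$ gives $\mu_1\le\mu_2$.
\item[(c)] The function $d(\cdot,P)^2$ is convex.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The equality holds because $\|a_{i^*}\|=1$. With $i^*$ the index selected at $x$,
\[
\langle g_\tau(x),y-x\rangle=r_\tau(x)\,(a_{i^*}^Ty-b_{i^*})-r_\tau(x)^2\le r_\tau(x)\,r_\tau(y)-r_\tau(x)^2 .
\]
The right side equals $-r_\tau(x)^2$ when $y=p$, and is always at most $\frac12r_\tau(y)^2-\frac12r_\tau(x)^2$. Average over $\tau$.

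(b) The maximum of $\beta$ nonnegative numbers lies between their mean and their sum, and each index belongs to $\tau$ with probability $\beta/m$. Hence
\[
\tfrac1m\|(Ax-b)^+\|^2\le2f(x)\le\tfrac\beta m\|(Ax-b)^+\|^2 .
\]
Lemma \ref{lem:hoffman} now gives the lower bound. For the upper bound, note that $(a_i^Tx-b_i)^+\le|a_i^T(x-\Proj(x))|$. This gives both $r_\tau(x)\le d(x,P)$ and $\|(Ax-b)^+\|^2\le\lambda_{\max}(A^TA)\,d(x,P)^2$.

(c) For $\theta\in[0,1]$, compare $\theta x+(1-\theta)y$ with the point $\theta\Proj(x)+(1-\theta)\Proj(y)$ of $P$, and use the convexity of $\|\cdot\|^2$.
\end{proof}

\section*{Appendix 2}

\paragraph{Proof of Theorem \ref{th:main}}
As $\rho\uparrow1$, the number $\lambda$ stays bounded and $\eta\to\delta/(1-\gamma)\in(0,2)$. In the last inequality of \eqref{eq:adm}, the left side thus tends to $0$ and the right side has a positive limit. So \eqref{eq:adm} holds for all $\rho<1$ close enough to $1$. Fix any $\rho$ satisfying it.

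\medskip\noindent\textit{Contraction.}
Let $\E_k$ denote expectation given $\tau_1,\dots,\tau_{k-1}$. These samples determine $x_{k-1}$, $x_k$, $z_k$ and $u_k$. Let $p\in P$ also be determined by them. By \eqref{eq:z} and Lemma \ref{lem:f}(a),
\begin{align}
\E_k\|z_{k+1}-p\|^2
&=\|u_k-p\|^2+\eta^2\,\E_k\|g_k\|^2+2\eta\,\E_k\big\langle g_k,\ (p-x_k)+(1+\lambda)\gamma(x_{k-1}-x_k)\big\rangle\notag\\
&\le\|u_k-p\|^2-2\eta(2-\eta)f(x_k)+2\eta(1+\lambda)\gamma\,\big[f(x_{k-1})-f(x_k)\big].\label{eq:step}
\end{align}
Take $p=\Proj(u_k)$. By \eqref{eq:convex} and Lemma \ref{lem:f}(c), we have $(1+\lambda)\gamma=\rho\lambda$ and
\[
\|u_k-p\|^2\le\rho\,d(z_k,P)^2+(1-\rho)\,d(x_k,P)^2 .
\]
Since $d(z_{k+1},P)\le\|z_{k+1}-p\|$, the potential
\[
V_k=d(z_k,P)^2+2\eta\lambda\,f(x_{k-1})
\]
satisfies
\[
\E_k[V_{k+1}]\le\rho V_k+(1-\rho)\,d(x_k,P)^2-2\eta\,\big[2-\eta-\lambda(1-\rho)\big]f(x_k)\le\rho V_k .
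\]
The last step uses \eqref{eq:adm} and $2f(x_k)\ge\mu_1d(x_k,P)^2$. As $z_1=x_0$, Lemma \ref{lem:f}(b) gives
\begin{equation}\label{eq:zrate}
\E[d(z_{k+1},P)^2]\le\rho^kV_1\le(1+\mu_2\eta\lambda)\,\rho^k\,d(x_0,P)^2 .
\end{equation}

\medskip\noindent\textit{Return to the iterates.}
We prove the first bound of part 1 by induction on $k$. It holds for $k=0$ because $x_1=x_0$. Let $q=\lambda/(1+\lambda)=\gamma/\rho$, so that $x_{k+1}=qx_k+(1-q)z_{k+1}$. For $k\ge1$, Lemma \ref{lem:f}(c), the induction hypothesis and \eqref{eq:zrate} give
\[
\E[d(x_{k+1},P)^2]\le\Big[\frac q\rho\,(1+\alpha)+(1-q)(1+\mu_2\eta\lambda)\Big]\rho^k\,d(x_0,P)^2 .
\]
The bracket equals $1+\alpha$ by \eqref{eq:alpha}.

\medskip\noindent\textit{The remaining assertions.}
By Lemma \ref{lem:f}(c), $d(\tilde x_k,P)^2\le\frac1k\sum_{l=1}^kd(x_l,P)^2$. Taking expectations and summing the geometric series gives the first bound of part 2. Both bounds on $f$ then follow from Lemma \ref{lem:f}(b). Finally, \eqref{eq:mskm} gives $x_{k+1}-x_k=-\delta\sum_{j=1}^k\gamma^{k-j}g_j$. By Minkowski's inequality and part 1,
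\[
\sum_{k\ge1}\big(\E\|x_{k+1}-x_k\|^2\big)^{1/2}\le\frac\delta{1-\gamma}\sum_{j\ge1}\big(2\,\E[f(x_j)]\big)^{1/2}<\infty .
\]
So $x_k$ converges in mean square and almost surely. The limit lies in $P$ almost surely, since $\E[d(x_k,P)^2]\to0$ and $P$ is closed. \qed

\section*{Appendix 3}

\paragraph{The constants in the original proof}
The statement of \cite[Theorem 4.6]{mn} leaves $\alpha$ and $\rho$ unspecified, so nothing in this appendix is needed to prove it. The original proof does name particular values in each of its two cases, and we check here that they are valid too. Choosing a different point $p$ in \eqref{eq:step} yields the recurrence of \cite{mn}, which we solve with a weighted sum as in \cite{gfj}. Put $s=1+t$ and
\[
\beta_1=1+\gamma+\delta\mu_1\big[s(\delta-\gamma)-2\big],\qquad
\beta_2=\gamma(s\delta\mu_2-1),\qquad
\beta_3=\gamma(1+s\gamma).
\]

\begin{proposition}\label{prop:const}
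Under \eqref{eq:RS}, parts 1 and 2 of Theorem \ref{th:main} also hold with $(\rho,\alpha)$ replaced by $(\rho_0,\alpha_0)$, where
\begin{align*}
\rho_0&=\max\{\beta_3/t,\ \beta_1+\beta_2\}, & \alpha_0&=0, &&\text{if }\beta_2\le0,\\
\rho_0&=\max\Big\{\beta_3/t,\ \tfrac12\Big(\beta_1+\sqrt{\beta_1^2+4\beta_2}\Big)\Big\}, & \alpha_0&=\rho_0-\beta_1, &&\text{if }\beta_2>0 .
\end{align*}
\end{proposition}

\begin{proof}
Condition \eqref{eq:RS} gives $0\le\beta_3<t$, $\beta_1+\beta_2<1$ and $s(\delta-\gamma)<2$. In particular $0\le\rho_0<1$. Let $H_k=\E[d(x_k,P)^2]$ and $F_k=\E\|x_k-x_{k-1}\|^2$. Inequality \eqref{eq:step} holds for every $\lambda\ge0$ with $\eta=(1+\lambda)\delta$. Use it with $\lambda=t$ and $p=\Proj(x_k)$. The identity $\|(1+c)v-cw\|^2=(1+c)\|v\|^2-c\|w\|^2+c(1+c)\|v-w\|^2$ gives
\[
\E\|z_{k+1}-p\|^2\ge sH_{k+1}-tH_k+stF_{k+1},\qquad
\E\|u_k-p\|^2\le(1+s\gamma)H_k-s\gamma H_{k-1}+s\beta_3F_k .
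\]
Substitute these, divide by $s$ and apply Lemma \ref{lem:f}(b) to obtain
\begin{equation}\label{eq:rec}
H_{k+1}+tF_{k+1}\le\beta_1H_k+\beta_2H_{k-1}+\beta_3F_k .
\end{equation}
Let $a=\beta_2$ if $\beta_2\le0$, and $a=\alpha_0$ otherwise. In both cases $\beta_1+a\le\rho_0$ and $\beta_2\le\rho_0a$. Hence $W_k=H_k+aH_{k-1}+tF_k$ satisfies $W_{k+1}\le\rho_0W_k$.

If $\beta_2>0$, then $a\ge0$ and $H_{k+1}\le W_{k+1}\le\rho_0^k(1+\alpha_0)H_0$. If $\beta_2\le0$, then \eqref{eq:rec} with $k=1$ gives $W_2\le(\rho_0+\beta_2)H_0$. Therefore
\[
H_{k+1}\le|\beta_2|H_k+\rho_0^{k-1}\big(\rho_0-|\beta_2|\big)H_0\qquad(k\ge1),
\]
and $H_{k+1}\le\rho_0^kH_0$ by induction. The other three bounds follow as in Appendix 2.
\end{proof}

These are the values given in the two cases of \cite{mn}, except that in the first case $\alpha_0=0$ replaces a nonnegative number. In both cases $\rho_0\ge\beta_1+\beta_2\ge1-\mu_1\delta(2-s\delta)$. Since $s>1/(1-\gamma)$, the rate in Corollary \ref{cor:rate} is strictly smaller than $\rho_0$ whenever $\mu_1\le\frac16$.

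\begin{remark}\label{rem:gap}
Two steps in the proof in \cite{mn} fail for $\beta_2<0$. As shown above, the statement of the theorem is unaffected.

First, that proof uses $H_k\le H_{k-1}$. Consider the system $x\le0$, $-x\le0$ in $\R$ with $\beta=2$, so that $\mu_1=\frac12$ and $\mu_2=1$. The triple $(\delta,\gamma,t)=(0.8,0.05,0.1)$ satisfies \eqref{eq:RS} and has $\beta_2<0$. From $x_0=x_1=1$ we get $x_2=0.2$, $x_3=0$ and $x_4=-0.01$, so $H_4>H_3$.

Second, that proof ends by using the constants of the case $\beta_2>0$, with $\alpha=\max\{0,\rho-\beta_1\}$, in both cases. For the single constraint $x\le0$ and $(\delta,\gamma,t)=(0.1,0.1,1)$, they are $\rho=0.8$ and $\alpha=0$. But $x_0=1$ gives $d(x_2,P)^2=0.81$.
\end{remark}

\end{document}
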